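\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.0in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{Randomized Sensor Selection without Trace Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a linear system with $n$ states and an invertible observability Gramian,
we study how well a reweighted random sample of its sensors reproduces that
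Gramian. Bopardikar showed that $4\rho\,\epsilon^{-2}\log(2n/\delta)$
independent samples give relative error at most $\epsilon$ in the semidefinite
order with probability at least $1-\delta$. Here each sensor is drawn in
proportion to its largest share of the output energy, and $\rho$ is the sum of
these shares. That proof quotes the Ahlswede--Winter inequality, which rests on
the Golden--Thompson inequality. We give a short proof from first principles.
First, we bound the expectation of any product of the normalized samples by
inserting an averaging projection beside the first and the last occurrence of
each sample. Second, we sum this bound over all products, which reduces both
spectral tails to the calculation for a binomial random variable. The full
theorem follows, with $3$ in place of $4$. Third, we record brief scalar proofs
of the companion guarantees for the maximum eigenvalue and the trace.
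\end{abstract}

\section{Introduction}
A large system often carries many more sensors than an estimator can afford to
read. One remedy is to draw some of them at random and to rescale their outputs
so that the observability Gramian is preserved on average. The designer then
needs to know how many draws make the sampled Gramian accurate in every
direction of the state space. The main theorem of reference~\cite{bopardikar}
answers this question by quoting a matrix concentration inequality. This paper
proves that theorem, including the concentration step, using only elementary
linear algebra and Markov's inequality.

\subsection{Related work}
Deterministic methods for choosing sensors include convex
relaxation~\cite{joshi} and greedy optimization of Gramian
metrics~\cite{summers}. Reference~\cite{bopardikar} proposes the sampling
algorithm studied here, and reference~\cite{calle} analyzes random selection
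for Kalman filtering. Normalizing a sum of matrices to the identity and
sampling its terms by their norms is also the basis of the graph sparsifiers in
reference~\cite{spielman}.

The underlying concentration phenomenon has several proofs.
Reference~\cite{aw} uses the Golden--Thompson inequality, as does
reference~\cite{oliveira}. Reference~\cite{tropp12} uses Lieb's concavity
theorem. Reference~\cite{mackey} avoids both by combining exchangeable pairs, a
mean value trace inequality and a differential inequality.
Reference~\cite{tropp15} bounds the expected norm by symmetrization and a
matrix Khintchine inequality, which it derives from a trace version of the
arithmetic-geometric mean inequality. Recent work~\cite{kumar} gives a new
proof of Golden--Thompson through Klein's inequality and an interpolation
argument.

The work closest to ours is that of Boedihardjo~\cite{boedihardjo}. It shows
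that, for independent positive semidefinite summands with given norm bounds and
given norms of their means, the trace moments of the sum are largest for
Bernoulli multiples of the identity. The plan of expanding a power and
comparing with Bernoulli variables therefore appears already in that paper,
where the products are estimated by H\"older's inequality for Schatten norms
and the Araki--Lieb--Thirring inequality.

We estimate the products by letting a random matrix act as a deterministic
operator on random vectors. This viewpoint is used for sparse embeddings in
reference~\cite{heidary} and for Gaussian series in reference~\cite{bandeira}.
Averaging projections are also a standard tool in tail bounds for Markov
chains. A recent example is reference~\cite{kachaiev}, whose matrix case starts
from a multi-matrix Golden--Thompson inequality. Our final steps, the
reflection $Y\mapsto I-Y$ and Markov's inequality for the trace of an
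exponential, are classical~\cite{hoeffding,aw}.

\subsection{Contributions}
The contribution of this paper is a simpler proof of a known theorem.

First, for independent random matrices $0\preceq Y_i\preceq I$ with mean
$\mu I$, we show that the expected quadratic form of a product involving $d$
distinct $Y_i$ is at most $\mu^d$ on unit vectors. The factors may be repeated
and may come in any order. The proof inserts projections and multiplies
operator norms. To our knowledge this argument is new, and it is the only step
for which we claim novelty.

Second, we deduce that $\E[e^{\theta\sum_iY_i}]$ is bounded, in the
semidefinite order and for every real $\theta$, by the binomial moment
generating function times $I$. This yields \cite[Theorem~3.4]{bopardikar} under
its original hypotheses and with the constant $3$ in place of $4$. The constant
$3$ also follows from the matrix Chernoff bound in~\cite{tropp12}.

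Third, we observe that the guarantees for the maximum eigenvalue and the trace
\cite[Theorems~3.2 and~3.3]{bopardikar} need only scalar arguments.

\subsection{Organization of this paper}
Section~\ref{sec:problem} sets up the model. Section~\ref{sec:results} recalls
the algorithm, states the guarantees and compares our proof with earlier ones.
Section~\ref{sec:conclusion} concludes. The appendix contains all proofs.

\section{Problem Formulation and Background}\label{sec:problem}
Throughout, a prime denotes the transpose. For symmetric matrices,
$M\preceq N$ means that $N-M$ is positive semidefinite.

\subsection{Model}
The system has state $x_t\in\real^n$ and output $y_t\in\real^m$, with
\[
x_{t+1}=Ax_t,\qquad y_t=Cx_t.
\]
Additive noise does not affect the Gramian, so we omit it. Sensor $k$
corresponds to the row $C_k$ of $C$. For a fixed horizon $T\ge1$, the Gramians
of sensor $k$ and of the whole system are
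\[
W_k:=\sum_{t=0}^{T-1}(A')^tC_k'C_kA^t,\qquad W:=\sum_{k=1}^mW_k.
\]
The proofs use only that each $W_k$ is positive semidefinite. We assume
$W\ne0$ and discard any sensor with $W_k=0$, since it has probability zero
under every distribution below.

\subsection{Metrics on the Observability Gramian}
The initial state $x$ produces the output energy $x'Wx$. Common summaries of
this quadratic form are $\lmax(W)$, $\Tr(W)$, $\lmin(W)$ and, for invertible
$W$, $\Tr(W^{-1})$. When $W$ is invertible, define
\begin{equation}\label{eq:gamma}
\gamma_k:=\lmax(W^{-1}W_k)=\lmax(W^{-1/2}W_kW^{-1/2}),
\qquad \rho:=\sum_{k=1}^m\gamma_k.
\end{equation}
Thus $\gamma_k$ is the largest share of the output energy that sensor $k$
receives from any nonzero initial state.

\subsection*{Problem Statement}
Given an accuracy $\epsilon$ and a failure probability $\delta$, we ask how
many samples ensure that the Gramian $G$ of the sampled and rescaled sensors
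satisfies
\begin{equation}\label{eq:goal}
(1-\epsilon)W\preceq G\preceq(1+\epsilon)W
\end{equation}
with probability at least $1-\delta$. We also consider the weaker requirement
that a single metric be preserved.

\section{Randomized Algorithm and Main Results}\label{sec:results}

\subsection{The Algorithm}
Algorithm~\ref{algo} is the procedure of reference~\cite{bopardikar}. Its
weights are chosen so that $\E[G]=W$.

\begin{algorithm}[h]
\caption{Sampling sensors with replacement \cite{bopardikar}}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $W_1,\dots,W_m$, positive probabilities $p_1,\dots,p_m$
summing to one, and a sample size $c$.
\STATE Draw $j_1,\dots,j_c$ independently, with $\Prob(j_i=k)=p_k$.
\STATE \textbf{Output:}
$\displaystyle G:=\frac1c\sum_{i=1}^c\frac{W_{j_i}}{p_{j_i}}$.
\end{algorithmic}
\end{algorithm}

\subsection{Main results: Sample Complexity Bounds}
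We begin with the two guarantees that concern a single metric.

\begin{theorem}[Maximum eigenvalue]\label{thm:max}
Let $\epsilon,\delta\in(0,1)$. If $p_k$ is proportional to $\lmax(W_k)$ and
\[
c\ge\frac{2\sum_{k=1}^m\lmax(W_k)}{\epsilon^2\lmax(W)}\log\frac1\delta,
\]
then $\lmax(G)\ge(1-\epsilon)\lmax(W)$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[Trace]\label{thm:trace}
If $p_k$ is proportional to $\Tr(W_k)$, then $\Tr(G)=\Tr(W)$ for every $c\ge1$
and every outcome of the sampling.
\end{theorem}

These imply Theorems~3.2 and~3.3 of reference~\cite{bopardikar}, the first of
which has $2.7\log(n/\delta)$ in place of $2\log(1/\delta)$. Neither prevents
$G$ from being singular. The main theorem controls all directions at once.

\begin{theorem}[Accuracy of the sampled Gramian]\label{thm:main}
Suppose that $W$ is invertible, and let $\epsilon\in(0,1)$ and
$\delta\in(0,1]$. If $p_k=\gamma_k/\rho$ and
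\[
c\ge\frac{3\rho}{\epsilon^2}\log\frac{2n}{\delta},
\]
then
\[
\Prob\Big((1-\epsilon)W\preceq G\preceq(1+\epsilon)W\Big)\ge1-\delta.
\]
\end{theorem}

Theorem~3.4 of reference~\cite{bopardikar} is this statement with $4$ in place
of $3$. Its sampling distribution also requires $W^{-1}$, so no hypothesis has
been added.

\begin{remark}[Other metrics]
On the event~\eqref{eq:goal}, each ordered eigenvalue of $G$ lies between
$1-\epsilon$ and $1+\epsilon$ times the corresponding eigenvalue of $W$. Hence
$G$ is invertible, $\lmin(G)\ge(1-\epsilon)\lmin(W)$ and
$\Tr(G^{-1})\le\Tr(W^{-1})/(1-\epsilon)$.
\end{remark}

\subsection{Comparison with earlier proofs}
The proof in reference~\cite{bopardikar} is brief because the inequality it
quotes contains the difficulty. Written out in the usual way, that route proves
the Lie product formula and a trace inequality for powers of a product, and
combines them into Golden--Thompson. It then removes the summands from the
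exponential one at a time and bounds the expected exponential of each. A route
through reference~\cite{boedihardjo} would need the Schatten--H\"older and
Araki--Lieb--Thirring inequalities, followed by a replacement of the summands
one at a time.

Here that work is done by Lemma~\ref{lem:product} and the expansion of a power.
The lemma uses three facts: averaging is an orthogonal projection, an operator
has the same norm as its adjoint, and the norm of a product is at most the
product of the norms. There is no trace inequality, differentiation of matrix
functions, symmetrization or interpolation. The sampled matrices are never
reordered, so their failure to commute causes no difficulty. The initial
normalization and the final use of Markov's inequality are the usual ones.

\section{Conclusion and Future Directions}\label{sec:conclusion}
We gave a self-contained proof of the two-sided guarantee for randomized sensor
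selection with an invertible Gramian. After normalization, the first and last
occurrences of a sample in a product contribute a factor $\sqrt\mu$ each, and
the occurrences in between contribute at most one. The rest is the scalar
Chernoff calculation.

The argument uses independence of the draws, and its lower tail uses that each
normalized draw has a multiple of the identity as its mean. It would be useful
to find equally short arguments for sampling without replacement and for
sequential selection, where these properties can fail.

\appendix
\section{Proofs}
Sections~\ref{app:binomial} and~\ref{app:main} form the complete proof of
Theorem~\ref{thm:main}.

\subsection{Comparison with a binomial variable}\label{app:binomial}
In this subsection, $\mu\in[0,1]$ and $Y_1,\dots,Y_c$ are independent random
real symmetric $n\times n$ matrices with
\begin{equation}\label{eq:hyp}
0\preceq Y_i\preceq I,\qquad \E[Y_i]=\mu I.
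\end{equation}

\begin{lemma}[Expected products]\label{lem:product}
If the sequence $i_1,\dots,i_r\in\{1,\dots,c\}$ contains exactly $d$ distinct
indices, then for every fixed unit vector $v\in\real^n$,
\[
\E[v'Y_{i_1}Y_{i_2}\cdots Y_{i_r}v]\le\mu^d.
\]
\end{lemma}

\begin{proof}
Consider the square-integrable random vectors $f=f(Y_1,\dots,Y_c)\in\real^n$,
with the inner product $\langle f,g\rangle:=\E[f'g]$. (In our application this
space is finite dimensional.) Define two self-adjoint operators on it: $B_i$
multiplies by $Y_i^{1/2}$, and $P_i$ averages over $Y_i$ with the other
matrices held fixed. The operator $P_i$ is an orthogonal projection. It fixes
the constant vector $v$, and it commutes with $B_k$ and $P_k$ for $k\ne i$.

By~\eqref{eq:hyp}, $\norm{B_i}\le1$. Since $P_if$ is independent of $Y_i$,
\[
\norm{B_iP_if}^2=\E\big[(P_if)'\,Y_i\,(P_if)\big]
=\mu\norm{P_if}^2\le\mu\norm{f}^2.
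\]
Thus $B_iP_i$ and its adjoint $P_iB_i$ have norm at most $\sqrt\mu$.

Now write
\[
\E[v'Y_{i_1}\cdots Y_{i_r}v]
=\langle v,\;B_{i_1}B_{i_1}\,B_{i_2}B_{i_2}\cdots B_{i_r}B_{i_r}\,v\rangle.
\]
For each index $i$ that occurs, replace the leftmost $B_i$ by $P_iB_i$ and the
rightmost $B_i$ by $B_iP_i$. These are two different factors, since every
factor appears doubled. The inner product does not change, because each
inserted $P_i$ commutes with all operators between it and its end of the
product, where it is absorbed by $v$. Of the $2r$ factors, $2d$ now have norm
at most $\sqrt\mu$, and the others have norm at most $1$. The inner product is
therefore at most $\mu^d$.
\end{proof}

For example, the sequence $1,2,1,2$ gives
\[
\E[v'Y_1Y_2Y_1Y_2v]
=\langle v,\;(P_1B_1)B_1\,(P_2B_2)B_2\,B_1(B_1P_1)\,B_2(B_2P_2)\,v\rangle
\le(\sqrt\mu)^4.
\]

\begin{proposition}[Binomial comparison]\label{prop:mgf}
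Under~\eqref{eq:hyp}, the sum $S:=Y_1+\dots+Y_c$ satisfies
\[
\E[e^{\theta S}]\preceq(1-\mu+\mu e^\theta)^c\,I
\qquad\text{for every }\theta\in\real.
\]
\end{proposition}

\begin{proof}
Let $\xi_1,\dots,\xi_c\in\{0,1\}$ be independent with mean $\mu$, and let
$N:=\xi_1+\dots+\xi_c$. A product of the $\xi_i$ with $d$ distinct indices has
expectation exactly $\mu^d$. So for every unit vector $v$ and every $r\ge1$,
Lemma~\ref{lem:product} gives
\[
\E[v'S^rv]=\sum_{i_1,\dots,i_r}\E[v'Y_{i_1}\cdots Y_{i_r}v]
\le\sum_{i_1,\dots,i_r}\E[\xi_{i_1}\cdots\xi_{i_r}]=\E[N^r].
\]
For $r=0$, both sides equal $1$. If $\theta\ge0$, multiply by $\theta^r/r!$ and
sum over $r$, which is legitimate because $S$ and $N$ are bounded. This gives
$v'\E[e^{\theta S}]v\le\E[e^{\theta N}]=(1-\mu+\mu e^\theta)^c$.

If $\theta<0$, apply the case just proved to the matrices $I-Y_i$, which
satisfy~\eqref{eq:hyp} with $1-\mu$ in place of $\mu$:
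\[
\E[e^{\theta S}]=e^{\theta c}\,\E[e^{-\theta(cI-S)}]
\preceq e^{\theta c}\big(\mu+(1-\mu)e^{-\theta}\big)^cI
=(1-\mu+\mu e^\theta)^cI.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Set
\[
Y_i:=\frac{1}{\gamma_{j_i}}W^{-1/2}W_{j_i}W^{-1/2},\qquad
S:=\sum_{i=1}^cY_i,\qquad \mu:=\frac1\rho.
\]
The $Y_i$ are independent, $0\preceq Y_i\preceq I$ by~\eqref{eq:gamma}, and
\[
\E[Y_i]=\sum_{k=1}^m\frac{\gamma_k}{\rho}\cdot
\frac{1}{\gamma_k}W^{-1/2}W_kW^{-1/2}=\mu I.
\]
In particular $\mu\le1$, and~\eqref{eq:hyp} holds. Since
$W^{-1/2}GW^{-1/2}=S/(c\mu)$, the event~\eqref{eq:goal} says that every
eigenvalue of $D:=S-c\mu I$ has absolute value at most $\epsilon c\mu$.

For $|\theta|\le1$, the exponential series gives
$e^\theta-1-\theta\le(e-2)\theta^2\le\frac34\theta^2$. By
Proposition~\ref{prop:mgf} and $1+x\le e^x$,
\[
\E[\Tr e^{\theta D}]\le n\,e^{c\mu(e^\theta-1-\theta)}
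\le n\,e^{3c\mu\theta^2/4}\qquad(|\theta|\le1).
\]
Take $\theta:=2\epsilon/3$. If~\eqref{eq:goal} fails, then one of the positive
definite matrices $e^{\theta D}$ and $e^{-\theta D}$ has an eigenvalue larger
than $e^{\theta\epsilon c\mu}$. By Markov's inequality, the probability of
failure is at most
\[
e^{-\theta\epsilon c\mu}\,\E[\Tr e^{\theta D}+\Tr e^{-\theta D}]
\le2n\,e^{c\mu(3\theta^2/4-\theta\epsilon)}
=2n\,e^{-c\epsilon^2/(3\rho)}.
\]
The assumed bound on $c$ makes this at most $\delta$. \qed

\subsection{Proofs of Theorems~\ref{thm:max} and~\ref{thm:trace}}
\begin{proof}[Proof of Theorem~\ref{thm:max}]
Let $L:=\sum_k\lmax(W_k)$, and let $u$ be a unit vector with $u'Wu=\lmax(W)$.
The scalars $Y_i:=u'W_{j_i}u/\lmax(W_{j_i})$ are independent, lie in $[0,1]$
and have mean $\mu:=\lmax(W)/L$. Their sum $S$ satisfies
\[
\lmax(G)\ge u'Gu=\frac{S}{c\mu}\,\lmax(W).
\]
Apply Markov's inequality and Proposition~\ref{prop:mgf} with $n=1$ and
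$\theta=-\epsilon$. Since $e^{-\epsilon}\le1-\epsilon+\epsilon^2/2$,
\[
\Prob\big(S<(1-\epsilon)c\mu\big)
\le e^{\epsilon(1-\epsilon)c\mu}\,e^{c\mu(e^{-\epsilon}-1)}
\le e^{-c\mu\epsilon^2/2}\le\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
Here $p_k=\Tr(W_k)/\Tr(W)$, so every matrix $W_k/p_k$ has trace $\Tr(W)$. The
matrix $G$ is an average of such matrices.
\end{proof}

\end{document}
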